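# An n log log b lower bound for scaling policy iteration on discrete-time linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling policy iteration (SPI) finds a stabilizing gain by applying policy iteration to the systems $(sA,sB)$ while $s$ grows from $1/b$ to $1$, where $b$ exceeds the initial closed-loop spectral radius. This paper studies how much a better choice of scales can achieve when the updates are exact. We construct systems with two inputs and $n=4d-1$ states on which every nondecreasing schedule that keeps the scaled closed loop stable needs at least $d\log_2\big(\log_2b/(22d^2)\big)$ distinct scales. Conversely, for every controllable and observable problem with at most $n$ inputs, one model-based schedule needs at most $n\log_2\log_2b+C_n$ scales, and another needs $O(n\log n)\log\log b+C_n$ policy updates. The constant $C_n$ depends only on $n$ and is not estimated. Hence, for fixed $n\ge3$, the best schedule has worst-case complexity $\Theta(\log\log b)$. With one input, $n+1$ updates suffice.

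## 1. Introduction

Policy iteration (PI) solves the linear quadratic regulator problem quickly once a stabilizing gain is known (Hewer, 1971). A common way to find such a gain is to damp the system until the current gain stabilizes it, and then remove the damping in stages. Lamperski (2020) did this with a discount factor, and Chen, Lewis and Li (2022) used a spectral shift in continuous time.

The SPI algorithm of Pang, Tang, Cheng and He (2024) divides a discrete-time system by a constant $b$ and enlarges the scale after every policy update. It permits any enlargement short of the stability boundary. Its authors remark that a larger $b$ may require more iterations, but give no count.

The known counts for related methods are upper bounds for particular rules. Perdomo, Umenberger and Simchowitz (2021) use at most $64\,\mathrm{tr}(P^*)^4\log(1/\gamma_0)$ discount updates, where $P^*$ is the optimal value matrix and $\gamma_0=b^{-2}$. The explicit rule of Zhao, Fu and You (2022) also gives a cost-dependent multiple of $\log b$. Later variants include those of Li and Dong (2024), Toso, Ye and Anderson (2025), and Cao, Wang and Cao (2026). Lower bounds for PI on finite decision processes, such as that of Zhong and Ye (2026), concern optimality at a fixed discount. We know of no earlier lower bound for stabilization that grows with $b$ and covers every schedule.

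The difficulty is that a scale close to the stability boundary makes the next update cancel the dominant mode. With one input, this removes all dependence on $b$. A lower bound must therefore withstand scales tuned with unlimited precision.

This paper makes three contributions, all for exact updates under Assumption 1 below.

1. We construct two-input systems on which the cancellation does not help. Every nondecreasing admissible schedule needs $\Omega(n\log\log b)$ scales as $b\to\infty$ (Theorem 4). In particular, no bound in the dimension alone exists, even for three states.
2. We give model-based schedules that match this order as $b\to\infty$, up to an absolute constant for scales and up to a factor $O(\log n)$ for updates (Theorem 11). These bounds replace $\log b$ by $\log\log b$ and do not involve $P^*$.
3. We show that two inputs are necessary for the lower bound (Theorem 7), and that value iteration stabilizes our systems in $(n+1)/2$ steps for every $b$ (Proposition 12).

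Section 2 formulates the problem. Section 3 proves the lower bound, and Section 4 designs the schedules. Section 5 gives an example, and Section 6 concludes.

**Notation.** The symbols $\rho(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral radius, the Euclidean or spectral norm, and the Frobenius norm. We write $X^\top$ for the transpose, $X^\dagger$ for the conjugate transpose, and $e_1=(1,0)^\top$. Symmetric matrices are compared in the semidefinite order.

## 2. Problem formulation and preliminaries

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{1}$$
with stage cost $\ell_k=x_k^\top Qx_k+u_k^\top Ru_k$, where $Q\ge0$ and $R>0$.

**Assumption 1.** We have $m\le n$, with $(A,B)$ controllable and $(A,Q^{1/2})$ observable.

A scale $s>0$ is *admissible* for a gain $K$ if $s\rho(A-BK)<1$. The *update at scale $s$* replaces $K$ by $K^+$, where
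$$\begin{aligned}P_K&=Q+K^\top RK+s^2(A-BK)^\top P_K(A-BK),\\ H_K&=R+s^2B^\top P_KB,\qquad K^+=s^2H_K^{-1}B^\top P_KA.\end{aligned}\tag{2}$$
Equivalently, $u_0=-K^+x_0$ minimizes $\sum_{k\ge0}s^{2k}\ell_k$ when $u_k=-Kx_k$ for $k\ge1$. The update at scale $s$ for $(\lambda A,\lambda B)$ equals the update at scale $\lambda s$ for $(A,B)$.

**Lemma 1** (Hewer, 1971). *If $s$ is admissible for $K$, then it is admissible for $K^+$, and $P_{K^+}\le P_K$. Repeated updates at $s$ converge to the optimal gain $K_*(s)$ of $(sA,sB)$.*

We write $P_*(s)$ and $H_*(s)$ for the matrices in (2) that belong to $K_*(s)$.

Let $\rho(A-BK_0)<b$. A *run* uses scales $1/b=s_0\le s_1\le\cdots$, where $s_i$ is admissible for $K_i$ and $K_{i+1}$ is the update of $K_i$ at $s_i$. It stops at the first stabilizing gain.

**Problem 1.** For given $(A,B,Q,R,K_0)$, take the least number of updates in any run that stops. Let $N(n,b)$ be the supremum of this number over all such data with $n$ states. Define $S(n,b)\le N(n,b)$ in the same way, counting distinct scales. Determine the growth of $N$ and $S$.

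**Remark 1.** In the notation of Pang et al. (2024), $s_i=\prod_{j\le i}c_j/b$, and a run is the first phase of their Algorithm 1. That algorithm requires $c_i>1$ for $i\ge1$. Allowing $c_i=1$ does not change $N$: the gains depend continuously on the scales, and admissibility and stability are open conditions.

## 3. Lower bound for every scaling law

Fix an integer $d\ge1$ and a number $M\ge1$, and put $\varepsilon=4^{-d-3}$. Define the polynomials
$$a(\gamma)=\prod_{l=0}^{d-1}\Big(1+\frac{\gamma}{M^{2l}}\Big),\qquad g(\gamma)=\prod_{l=1}^{d-1}\Big(1+\frac{\gamma}{M^{2l-1}}\Big),$$
and let $\sigma_s=g(s^2)/a(s^2)$. Let $\alpha_j,\beta_j,\mu_j,\nu_j$ be the coefficients of $\gamma^j$ in
$$a^2,\qquad a^2/(1+\gamma),\qquad ag,\qquad g^2,$$
respectively. These polynomials have degrees $2d$, $2d-1$, $2d-1$ and $2d-2$.

The *base system* consists of two shift registers. Its state is
$$x_k=(p_{k-1},\dots,p_{k-2d},\,q_{k-1},\dots,q_{k-2d+1})^\top\in\mathbb R^{4d-1},$$
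and the new entries are
$$p_k=\varepsilon(p_{k-1}+q_{k-1})+u_{k,1},\qquad q_k=u_{k,2}.\tag{3}$$
It is controllable, and $\rho(A)=\varepsilon$. Its stage cost is
$$\ell_k=\sum_{j\ge0}\big(\alpha_jp_{k-j}^2+\beta_jq_{k-j}^2\big)-2\varepsilon\sum_{j\ge0}p_{k-j}\big(\mu_jp_{k-j-1}+\nu_jq_{k-j-1}\big).\tag{4}$$

**Lemma 2.**

*(i) The cost (4) is at least half of its first sum. It equals $x_k^\top Qx_k+\|u_k\|^2$ for some $Q>0$, so Assumption 1 holds.*

*(ii) For $s\ge0$ and $0\le j\le d-1$,*
$$\frac1{M^j(1+s^2/M^{2j})}\le\sigma_s\le\frac1{\sqrt{1+s^2}}.\tag{5}$$

**Proof.** (i) Each of $\alpha_j,\beta_j,\mu_j,\nu_j$ is an elementary symmetric function with at most $4^d$ terms. When it is nonzero, its largest term is $M^{-e}$ with, respectively,
$$e=\lfloor(j-1)^2/2\rfloor,\qquad\lfloor j^2/2\rfloor,\qquad j(j-1)/2,\qquad\lceil j^2/2\rceil.$$
Comparing exponents gives
$$\mu_j\le4^d\sqrt{\alpha_j\alpha_{j+1}},\qquad\nu_j\le4^d\sqrt{\alpha_j\beta_{j+1}}.$$
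Every variable occurs in at most three cross terms. The cross terms are therefore bounded in modulus by $3\cdot4^d\varepsilon<1/2$ times the first sum. Since $\alpha_0=\beta_0=\mu_0=\nu_0=1$, completing the square in $p_k$ gives the stated form.

(ii) Let $a_l$ and $g_l$ be the factors of $a$ and $g$ at $\gamma=s^2$. The Cauchy–Schwarz inequality gives $g_l^2\le a_{l-1}a_l$. Hence $g^2\le a^2/(a_0a_{d-1})$, which implies the upper bound. For the lower bound, use $g_l\ge a_{l-1}/M$ for $l\le j$ and $g_l\ge a_l$ for $l>j$. ∎

The next lemma bounds the new spectral radius in terms of the current scale alone, however close that scale is to the stability boundary.

**Lemma 3.** *Start the base system from $K_0=0$ and use any nondecreasing admissible scales $s_0,s_1,\dots$. Then, for all $i$,*
$$\rho(A-BK_{i+1})\ge\varepsilon\sigma_{s_i}/4.\tag{6}$$

**Proof.** Write $w_k=(p_k,q_k)^\top$ and $J_s=\mathrm{diag}\big(1,(1+s^2)^{-1/2}\big)$. We show by induction that each policy has the form $w_k=Fw_{k-1}$, with
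$$F=\varepsilon\sigma_tJ_t^{-1}f\,[\,1\ \ \sigma_t\,],\qquad f\in\mathbb R^2,\quad\|f\|\le2,\tag{7}$$
where $t$ is the previous scale. Such a policy has closed-loop spectral radius $\rho(F)$. For $K_0=0$, take $t=0$ and $f=e_1$.

Consider an update at $s\ge t$, and evaluate all polynomials at $\gamma=s^2$. The terms of $\sum_{k\ge0}\gamma^k\ell_k$ that involve $w_0,w_1,\dots$ add up to
$$\sum_{k\ge0}\gamma^k\Big[a^2p_k^2+\frac{a^2}{1+\gamma}q_k^2-2\varepsilon p_k\big(ag\,p_{k-1}+g^2q_{k-1}\big)\Big].\tag{8}$$
The update minimizes (8) over $w_0$, subject to $w_k=F^kw_0$ for $k\ge1$. Put
$$\theta=\sigma_s\sqrt{1+s^2}\le1,\qquad\eta=(1,\theta)^\top,\qquad\Phi=sJ_sFJ_s^{-1},\qquad y=J_sw_0.$$
After division by $a^2$, expression (8) becomes
$$y^\top Xy-2\varepsilon\sigma_s(e_1^\top y)\,\eta^\top J_sw_{-1},$$
where the symmetric matrix $X$ is defined by
$$y^\top Xy=\sum_{k\ge0}\Big[\|\Phi^ky\|^2-2\varepsilon s\sigma_s\,(e_1^\top\Phi^{k+1}y)(\eta^\top\Phi^ky)\Big].$$

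Let $X_0=\sum_{k\ge0}(\Phi^k)^\top\Phi^k\ge I$. Since $s\sigma_s\le1$ and $\|\eta\|\le\sqrt2$, we have $\pm(X-X_0)\le2\sqrt2\,\varepsilon X_0$. As $\varepsilon\le1/256$, it follows that $X>0$ and
$$\|X^{-1}-X_0^{-1}\|\le3\varepsilon.\tag{9}$$
Minimizing over $y$ gives
$$F^+=\varepsilon\sigma_sJ_s^{-1}X^{-1}e_1\,[\,1\ \ \sigma_s\,],\qquad\rho(F^+)=\varepsilon\sigma_s\,|\eta^\top X^{-1}e_1|.\tag{10}$$
By (9), the form (7) is preserved.

It remains to bound $\eta^\top X^{-1}e_1$. By (7), $\Phi=\hat f\xi^\top$, where
$$\vartheta=\sigma_t\sqrt{1+s^2},\qquad\xi=(1,\vartheta)^\top,\qquad\hat f=\varepsilon s\sigma_tJ_sJ_t^{-1}f.$$
Since $s\ge t$, we have $\|\hat f\|\le2\varepsilon\vartheta$. Admissibility means $|\xi^\top\hat f|<1$, so
$$X_0=I+h\xi\xi^\top,\qquad h=\frac{\|\hat f\|^2}{1-(\xi^\top\hat f)^2}\ge0.$$
Therefore
$$\eta^\top X_0^{-1}e_1=1-\frac{h(1+\theta\vartheta)}{1+h(1+\vartheta^2)}.$$
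If $\vartheta\ge2$, the fraction is at most $(1+\vartheta)/(1+\vartheta^2)\le3/5$, whatever the value of $h$. If $\vartheta<2$, then $\|\hat f\|\le1/64$ and $h<1/4000$, so the fraction is at most $3h<3/5$. In both cases (9) yields
$$\eta^\top X^{-1}e_1\ge\tfrac25-3\sqrt2\,\varepsilon>\tfrac14.\qquad∎$$

**Theorem 4.** *For every $d\ge1$ and $b\ge2$ there is a problem with $4d-1$ states, two inputs, $Q>0$, $R=I$ and $K_0=0$ on which every run that stops uses at least*
$$d\,\log_2\frac{\log_2b}{22d^2}$$
*distinct scales. The problem satisfies Assumption 1, and its open-loop spectral radius is $4^{-d-3}b$.*

**Proof.** Take $M=b^{1/d}$ and multiply the base matrices $A$ and $B$ by $b$. In terms of the base system, a run starts at scale $1$ and stops when the spectral radius falls below $1/b$.

If the run makes no update, then $\varepsilon b<1$ and the claimed bound is negative. Otherwise, let $1=t_1<\dots<t_S<b$ be its distinct base scales, and put $t_{S+1}=b$. Each $t_{i+1}$ is admissible for a gain produced at $t_i$. By (5) and (6), for every $0\le j\le d-1$,
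$$t_{i+1}/M^j\le2^{2d+9}\max\{1,t_i/M^j\}^2.$$
Fix $j$ and put $y_i=2d+9+\log_2\max\{1,t_i/M^j\}$. Then $y_{i+1}\le2y_i$.

Let $S_j$ be the number of scales strictly between $M^j$ and $M^{j+1}$. At the last index with $t_i\le M^j$ we have $y_i=2d+9$, and $t_{i+S_j+1}\ge M^{j+1}$. Hence
$$2^{S_j+1}(2d+9)\ge\log_2M=\frac{\log_2b}{d}.$$
Since $2d(2d+9)\le22d^2$, summing the resulting bounds on $S_j$ proves the theorem. ∎

**Remark 2.** At the stability boundary $h\to\infty$, and the update does cancel the old mode: $[\,1\ \ \sigma_t\,]F^+\to0$. However, the delayed terms in (4) make the new policy act on a different row, $[\,1\ \ \sigma_s\,]$. The second input performs the cancellation cheaply, while the first creates a new mode along the new row.

**Remark 3.** Theorem 4 covers every model-free implementation that reproduces (2) at nondecreasing admissible scales. It also holds if the Riccati equation is solved exactly at each scale, because (6) and (7) pass to the limit in Lemma 1.

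## 4. Near-optimal scaling law design

In this section $C$ denotes a positive constant that depends only on $n$ and may change between occurrences. "Large" means larger than such a constant.

### 4.1. Frequency-domain form of the update

Let $s$ be admissible for $K$. Put $r=1/s$, $F=A-BK$ and $H=H_K$. Let $\phi$ and $\phi^+$ be the characteristic polynomials of $F$ and $A-BK^+$. Define
$$T(z)=\begin{bmatrix}Q^{1/2}(zI-F)^{-1}B\\R^{1/2}\big(I-K(zI-F)^{-1}B\big)\end{bmatrix}=\sum_{k\ge0}Y_kz^{-k},$$
$$G(z)=I+(K^+-K)(zI-F)^{-1}B.$$
Then $\det G=\phi^+/\phi$.

Let $\pi(z)$ be the vector of all $m\times m$ minors of $T(z)$, multiplied by $\phi(z)$. Its entries are determinants of $zI-F$ bordered by constant matrices, so they are real polynomials of degree at most $n$. The vector $\pi$ is nonzero and does not depend on $K$. Indeed, $T$ is obtained from its version for $K=0$ by right multiplication with $I-K(zI-F)^{-1}B$, whose determinant is $\det(zI-A)/\phi(z)$.

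The next lemma is the classical link between Newton's method for Riccati equations and for spectral factorization (Wilson, 1969; Anderson, 1978). We write $\langle\cdot\rangle$ for the mean over $|\zeta|=r$.

**Lemma 5.** *We have $H=\langle T^\dagger T\rangle$ and*
$$HG(z)=\Big\langle\frac z{z-\zeta}\,T(\zeta)^\dagger T(\zeta)\Big\rangle\qquad(|z|>r).\tag{11}$$
*Moreover, as rational functions,*
$$T(r^2/z)^\top T(z)=HG(z)+G(r^2/z)^\top H-H.\tag{12}$$

**Proof.** For $l\ge0$, $\langle\zeta^lT^\dagger T\rangle=\sum_ks^{2k}Y_k^\top Y_{k+l}$. By (2), this equals $H$ for $l=0$. For $l\ge1$ it equals
$$(s^2B^\top P_KF-RK)F^{l-1}B=H(K^+-K)F^{l-1}B.$$
This proves (11). It also shows that both sides of (12) have the same Fourier coefficients on $|z|=r$. ∎

### 4.2. Selection of scales near the stability boundary

By Assumption 1, the realization of $T$ is minimal, so every eigenvalue of $F$ is a pole of $T$. Consequently, if $\rho(F)>0$, then $\mathrm{tr}\,H\to\infty$ as $r\downarrow\rho(F)$.

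**Lemma 6.** *There is $\delta_n>0$ with the following property. Given any gain and an admissible scale $s$, some sequence of at most $n$ updates at nondecreasing admissible scales, all at least $s$, multiplies the closed-loop spectral radius by at most $e^{-\delta_n}$.*

**Proof.** Let $\mathcal P(z,\zeta)=(|z|^2-r^2)/|z-\zeta|^2$. By (11), the Hermitian part of $H^{1/2}G(z)H^{-1/2}$ is
$$\tfrac12\big(I+\langle\mathcal P\,H^{-1/2}T^\dagger TH^{-1/2}\rangle\big).$$
We use the Ostrowski–Taussky inequality $|\det(X+\mathrm iY)|\ge\det X$, valid for Hermitian $X>0$ and Hermitian $Y$. Together with $\det(I+X)\ge1+\mathrm{tr}X$ for $X\ge0$, it gives
$$|\phi^+(z)|\ge2^{-n}|\phi(z)|\Big(1+\int\mathcal P(z,\zeta)\,d\omega(\zeta)\Big)\qquad(|z|>r).\tag{13}$$
Here $\omega$ is the probability measure on $|\zeta|=r$ with density $\|T\|_F^2/\mathrm{tr}\,H$.

As $r\downarrow\rho=\rho(F)>0$, this measure concentrates near the eigenvalues of modulus $\rho$. Given $\delta>0$, we can therefore choose $r\in(\rho,(1+\delta)\rho)$, no larger than the preceding radius, so that one such eigenvalue $\lambda$ satisfies
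$$\omega\{|\zeta-\lambda|\le\delta\rho\}\ge\frac1{2n}.$$

Suppose that the lemma is false. Then there is a sequence of problems, with $\delta\to0$, in which $n$ such updates keep the spectral radius above $e^{-\delta}$ times its initial value. Rescale each problem so that the initial value is $1$. All radii and spectral radii then tend to $1$.

Along a subsequence, the characteristic polynomials converge to monic polynomials $\phi_0,\dots,\phi_n$, and the selected eigenvalues converge to points $\lambda_0,\dots,\lambda_{n-1}$ of the unit circle. By (13),
$$|\phi_{i+1}(z)|\ge2^{-n}|\phi_i(z)|\Big(1+\frac{|z|^2-1}{2n|z-\lambda_i|^2}\Big)\qquad(|z|>1).$$
Let $z$ approach the circle radially. At each point of the circle, $\phi_{i+1}$ vanishes to no higher order than $\phi_i$, and at $\lambda_i$ it vanishes to lower order. Thus $\phi_n$ has no zero on the circle. This contradicts the convergence of the last spectral radius to $1$. ∎

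With one input, updates near the boundary do much more.

**Theorem 7.** *Under Assumption 1 with $m=1$, for every $K_0$ and every $b>\rho(A-BK_0)$, some run stops within $n+1$ updates.*

**Proof.** Here $G=\phi^+/\phi$ and $\pi=\phi T$, so (12) reads
$$\phi^+(z)=\big(1-G(r^2/z)\big)\phi(z)+H^{-1}T(r^2/z)^\top\pi(z).$$
While the gain is not stabilizing, $r>1$. On a circle $|z|=\delta\le1/2$, formula (11) gives $|1-G(r^2/z)|\le2\delta$, and the Cauchy–Schwarz inequality gives $\|T(r^2/z)\|\le2\sqrt H$. Taking maxima over this circle,
$$\max|\phi^+|\le2\delta\max|\phi|+2H^{-1/2}\max\|\pi\|.\tag{14}$$

Let $\phi_i$ be the closed-loop polynomial of $K_i$. After the first update, choose $\delta$ so that
$$(2\delta)^{n+1}\max_{|z|\le1}|\phi_1|<\delta^n/2.$$
Take each later scale so close to the boundary that the last term of (14) is at most $\delta^n/(2n+2)$. If none of $K_1,\dots,K_{n+1}$ were stabilizing, we would obtain $\max_{|z|=\delta}|\phi_{n+2}|<\delta^n$. This is impossible for a monic polynomial of degree $n$. ∎

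### 4.3. Selection of long steps

We use the Newton polygon of a polynomial, as in Ostrowski (1940). For a nonzero polynomial $\sum_jf_jz^j$ with scalar or vector coefficients, call $\tau\in\mathbb R$ a *corner* if $\max_j\|f_j\|e^{j\tau}$ is attained more than once. The number of corners is at most the degree. If all corners are at distance at least $D>0$ from $\tau$, then one index $j_0$ is maximal throughout $[\tau-D,\tau+D]$. Hence, for all $j$,
$$\|f_j\|e^{j\tau}\le e^{-|j-j_0|D}\,\|f_{j_0}\|e^{j_0\tau}.\tag{15}$$

Let $\mathcal Z$ consist of $0$ and the negatives of the corners of $\pi$. It has at most $n$ nonzero points. Define
$$D(s)=\mathrm{dist}(\ln s,\mathcal Z).$$

**Lemma 8.** *For every $s>0$, $\ s\rho(A-BK_*(s))\le8e^{-D(s)}$.*

**Proof.** For $K=K_*(s)$ we have $G=I$. Taking determinants in (12) and applying the Cauchy–Binet formula gives
$$\pi(r^2/z)^\top\pi(z)=\det H\cdot\phi(r^2/z)\,\phi(z).$$
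Let $8e^{-D(s)}r\le|z|\le r$. By (15), for both $\zeta=z$ and $\zeta=r^2/z$,
$$\|\zeta^{-j_0}\pi(\zeta)-\pi_{j_0}\|\le\tfrac27\|\pi_{j_0}\|.$$
The coefficient $\pi_{j_0}$ is real, and $4/7+4/49<1$. Thus $\pi(r^2/z)^\top\pi(z)\ne0$, and so $\phi(z)\neq0$. All zeros of $\phi$ lie in $|z|<r$, which proves the claim. ∎

We next measure the error of a gain at a fixed scale $s$. Put $F_*=s(A-BK_*)$ and $B_*=sBH_*^{-1/2}$. Choose state coordinates in which the controllability Gramian of this pair is $I$. Then $\|F_*\|\le1$, $\|B_*\|\le1$, and the $k$-step Gramian is
$$\Sigma_k=I-F_*^k(F_*^k)^\top.$$
With $v=H_*^{1/2}(u+K_*x)$, the scaled dynamics are $x^+=F_*x+B_*v$. Completing the square gives
$$x^\top Qx+u^\top Ru+(x^+)^\top P_*x^+=x^\top P_*x+\|v\|^2.\tag{16}$$
Any $x$ can be reached from $0$ in $k\ge n$ steps with energy $\sum\|v_j\|^2=x^\top\Sigma_k^{-1}x$. Summing (16) and letting $k\to\infty$ shows that $P_*\le I$.

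For a gain $K$, put $\Delta=H_*^{1/2}(K-K_*)$ and $\hat F=F_*-B_*\Delta=s(A-BK)$. If $s$ is admissible for $K$, then (16) gives
$$E:=P_K-P_*=\sum_{k\ge0}(\hat F^k)^\top\Delta^\top\Delta\hat F^k,\qquad\Delta^+=(I+B_*^\top EB_*)^{-1}B_*^\top EF_*.\tag{17}$$
Call $K$ *close at $s$* if $\|\Delta\|\le e^{-D(s)/10}$, and *accurate at $s$* if $\|\Delta\|\le e^{-nD(s)}$.

**Lemma 9.** *Let $D=D(s)$ be large.*

*(i) An accurate gain satisfies $\rho(\hat F)\le Ce^{-D}$ and $\|E\|\le Ce^{-2nD}$. For all $k\ge0$ it satisfies $\|\hat F^k\|\le C(Ce^{-D})^{k-n+1}$.*

*(ii) A close gain becomes accurate within $L=\lceil\log_2(16n)\rceil$ updates at $s$.*

*(iii) Any gain for which $s$ is admissible becomes close within $n+1$ updates at $s$.*

**Proof.** For an accurate gain, the characteristic polynomials of $\hat F$ and $F_*$ differ coefficientwise by at most $Ce^{-nD}$. By Lemma 8, the coefficient of $z^{n-j}$ in $\det(zI-\hat F)$ therefore has modulus at most $Ce^{-jD}$. Hence $\rho(\hat F)\le\varrho:=Ce^{-D}\le1/2$.

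On $|z|=2\varrho$ we have
$$\|(zI-\hat F)^{-1}\|\le\frac{\|zI-\hat F\|^{n-1}}{|\det(zI-\hat F)|}\le3^{n-1}\varrho^{-n}.$$
Cauchy's formula now gives the bound on $\hat F^k$. Applying it to $K_*$ yields $\|F_*^n\|\le Ce^{-D}$, and so $\Sigma_n\ge I/2$.

For a close gain it follows that $\|\hat F^n\|\le1/2$. By (17),
$$\|\Delta^+\|\le\|E\|\le C\|\Delta\|^2.$$
This completes (i). Taking $C\ge1$, the quantity $C\|\Delta\|$ is initially at most $e^{-D/16}$, and after $j$ updates it is at most $e^{-2^jD/16}$. This proves (ii).

For (iii) we use the standard comparison of PI with value iteration. By Lemma 1, successive error matrices satisfy
$$x^\top E_{i+1}x\le\min_v\big\{\|v\|^2+(F_*x+B_*v)^\top E_i(F_*x+B_*v)\big\}.$$
Thus $x^\top E_nx$ is at most the least energy that steers $x$ to $0$ in $n$ steps. Hence $\|\Delta_{n+1}\|\le\|E_n\|\le2\|F_*^n\|^2\le Ce^{-2D}$. ∎

Using (iii) at every new scale would cost order $n$ updates each time. The next lemma shows that this is rarely necessary.

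**Lemma 10.** *Each problem has a set $\mathcal Z'\subset\mathbb R$ of at most $8n^3$ points with the following property. Suppose that $D=D(s)$ is large, $\mathrm{dist}(\ln s,\mathcal Z')\ge D/2$, and $K$ is accurate at $s$. Then $K$ is close at $s'=se^{D/4}$.*

**Proof.** We have $3D/4\le D(s')\le5D/4$, and $s'$ is admissible for $K$ by Lemma 9(i).

For a trajectory of (1) with $x_0=0$, put $y_k=(Q^{1/2}x_k,R^{1/2}u_k)$ and $\|y\|_t^2=\sum_kt^{2k}\|y_k\|^2$. Fix $u_0$ with $u_0^\top H_*(s)u_0=1$. Let $y^K$ be the trajectory with $u_k=-Kx_k$ for $k\ge1$, so that $\|y^K\|_t^2=u_0^\top H_K(t)u_0$.

Call a trajectory *short* if $x_k=0$ and $u_k=0$ for $k\ge2n$. Let $y^t$ minimize $\|\cdot\|_t$ among the short trajectories with the given $u_0$. Such trajectories exist by controllability.

*Step 1: comparison of $y^K$ with $y^s$.* By (16), any trajectory from $x_0=0$ with $s^kx_k\to0$ satisfies
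$$\|y\|_s^2=\sum_k\|v_k\|^2,\qquad v_k=s^kH_*^{1/2}(u_k+K_*x_k).$$
The trajectories $y^K$ and $y^s$ have the same $v_0$, which is a unit vector. The energy $\sum_{k\ge1}\|v_k\|^2$ is at most $\|E\|$ for $y^K$, and at most $2\|F_*^{2n-1}\|^2$ for $y^s$. By Lemma 9(i),
$$\|y^K-y^s\|_s\le Ce^{-nD}.$$
The same energy estimate at scale $s'$ gives
$$\|y^{s'}\|_{s'}^2\le(1+Ce^{-D})\,u_0^\top H_*(s')u_0.\tag{18}$$
At scale $s$ we have $P_K\le2I$, so $s^k\|y^K_k\|\le\sqrt2\,\|\hat F^{k-1}\|$ for $k\ge1$. Splitting the sequence at $k=2n$, we obtain
$$\|y^K-y^s\|_{s'}\le Ce^{nD/2}e^{-nD}+C\sum_{k\ge2n}e^{kD/4}(Ce^{-D})^{k-n}\le Ce^{-D/2}.\tag{19}$$

*Step 2: comparison of $y^s$ with $y^{s'}$.* Let the columns of $V$ be a basis of the sequences $(y_0,\dots,y_{2n-1})$ of short trajectories with $u_0=0$. Put
$$\Lambda_t=\mathrm{diag}(I,tI,\dots,t^{2n-1}I),\qquad\chi(t)=\det(V^\top\Lambda_t^2V).$$
Then $\chi$ is a nonzero even polynomial of degree at most $8n^3$. Let $\mathcal Z'$ be its set of corners. If $V$ is empty, take $\chi=1$; then $y^s=y^{s'}$ and (20) below is trivial.

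Put $s''=se^{-D/4}$. The optimality condition $V^\top\Lambda_s^2y^s=0$ says that $\Lambda_{s'}y^s$ is orthogonal to the range of $\Lambda_{s''}V$. Its component orthogonal to the range of $\Lambda_{s'}V$ is $\Lambda_{s'}y^{s'}$. If $\psi$ is the largest principal angle between these two ranges, it follows that
$$\|y^{s'}\|_{s'}\ge\cos\psi\,\|y^s\|_{s'}.$$
The product of the squared cosines of all principal angles is $\chi(s)^2/(\chi(s')\chi(s''))$, and it is at most $\cos^2\psi$. By (15) and evenness, $\chi$ agrees at $s''$, $s$ and $s'$ with a single monomial, up to relative error $Ce^{-D/2}$. Since $s's''=s^2$,
$$\|y^s\|_{s'}^2\le\frac{\chi(s')\chi(s'')}{\chi(s)^2}\|y^{s'}\|_{s'}^2\le(1+Ce^{-D/2})\|y^{s'}\|_{s'}^2.\tag{20}$$

*Step 3: the gain error.* The optimal cost is nondecreasing in the scale, so $u_0^\top H_*(s')u_0\ge1$. Combining (18)–(20) for all normalized $u_0$ gives
$$H_K(s')\le(1+Ce^{-D/2})H_*(s').$$
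Now use the coordinates and notation of scale $s'$. The last inequality says that $\|B_*^\top EB_*\|\le Ce^{-D/2}$. By (17), $\|\Delta\hat F^kB_*\|\le Ce^{-D/4}$ for all $k$. The identity
$$F_*^k=\hat F^k+\sum_{j<k}\hat F^{k-1-j}B_*\Delta F_*^j$$
then gives, by induction, $\|\Delta F_*^kB_*\|\le Ce^{-D/4}$ for $k<n$. Since $\Sigma_n\ge I/2$, we conclude that $\|\Delta\|\le Ce^{-D/4}\le e^{-D(s')/10}$. ∎

### 4.4. Algorithm synthesis

By Lemma 9(i), there is $\kappa>0$ such that accurate gains satisfy $s\rho(A-BK)<e^{\kappa-D(s)}$ when $D(s)$ is large. Fix $D_0\ge2\kappa+1$ such that Lemmas 9 and 10 hold for $D\ge D_0$. Both constants depend only on $n$.

**Algorithm 1.** Set $s=1/b$ and update once at $s$. Repeat the following, stopping as soon as the gain is stabilizing.

1. *Boundary stage, if $D(s)<D_0$.* Apply Lemma 6 a total of $\lceil2D_0/\delta_n\rceil$ times. Replace $s$ by the larger of $se^{2D_0}$ and the last scale used.
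2. *Long stage, otherwise.* Update at $s$ until the gain is accurate. Replace $s$ by $se^{D(s)-\kappa}$ in variant A, or by $se^{D(s)/4}$ in variant B.

**Theorem 11.** *Let Assumption 1 hold and let $b\ge2$. Variants A and B give, respectively,*
$$S(n,b)\le n\log_2\log_2b+C_n,$$
$$N(n,b)\le6(n+1)\lceil\log_2(16n)\rceil\log_2\log_2b+C_n,$$
*where $C_n$ depends only on $n$.*

**Proof.** By Lemmas 1, 6 and 9, each new scale is admissible. Before the run stops, $-\ln b\le\ln s<0$, so $D(s)\le\ln b$.

A boundary stage moves $\ln s$ past the $D_0$-neighborhood of a point of $\mathcal Z$. There are therefore at most $n+1$ boundary stages, and together they use at most $C$ updates. Assign each long stage to a point $z\in\mathcal Z$ nearest to $\ln s$.

*Variant A.* At most one long stage assigned to $z$ has $\ln s<z$, because that stage moves $\ln s$ to $z-\kappa$. Stages with $\ln s>z$ require $z\ne0$. From one such stage to the next, $D-\kappa\ge1$ at least doubles. Each of the at most $n$ nonzero points thus receives at most $1+\log_2\log_2b$ of them. A long stage uses at most one scale, which proves the first bound.

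*Variant B.* Between successive long stages assigned to $z$ on the same side, $D$ is multiplied by at most $3/4$ on the left and by at least $5/4$ on the right. Since $1/\log_2(4/3)+1/\log_2(5/4)<6$, there are at most
$$(n+1)(2+6\log_2\log_2b)$$
long stages.

By Lemmas 9(ii) and 10, a long stage takes at most $L$ updates unless it is the first stage, follows a boundary stage, or follows a long stage with $\mathrm{dist}(\ln s,\mathcal Z')<D/2$. By Lemma 9(iii), each exception costs at most $n+1$ further updates.

To count the last kind of exception, fix $z'\in\mathcal Z'$ and put $D'=\mathrm{dist}(z',\mathcal Z)$. A long stage with $|\ln s-z'|<D/2$ has $D/2<D'<3D/2$. It therefore lies within $D'$ of $z'$ and advances $\ln s$ by more than $D'/6$. There are at most 12 such stages for each $z'$. All exceptions together thus cost at most $C$ updates. ∎

For general $n\ge3$, append at most three decoupled states $x^+=u$, with unit weights and zero gains, to the system of Theorem 4. Their gains remain zero. With Theorem 11 this gives
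$$\Big\lfloor\frac{n+1}4\Big\rfloor\le\liminf_{b\to\infty}\frac{S(n,b)}{\log_2\log_2b}\le\limsup_{b\to\infty}\frac{S(n,b)}{\log_2\log_2b}\le n.$$
It also gives $N(n,b)=\Theta(\log\log b)$ for every fixed $n\ge3$.

**Remark 4.** Algorithm 1 serves to show that the lower bound has the right order. It uses the model and exact arithmetic, and its boundary stages may involve badly conditioned Lyapunov equations. The constant $C_n$ rests on the compactness argument in Lemma 6.

## 5. An illustrative example

For $d=1$ and $\varepsilon=1/256$, the system of Theorem 4 is
$$A=b\begin{bmatrix}\varepsilon&0&\varepsilon\\1&0&0\\0&0&0\end{bmatrix},\qquad B=b\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix},\qquad Q=\begin{bmatrix}2-\varepsilon^2&-\varepsilon&-\varepsilon^2\\-\varepsilon&1&0\\-\varepsilon^2&0&1-\varepsilon^2\end{bmatrix},$$
with $R=I_2$ and $K_0=0$. By Lemma 3, the cumulative factors $t_i=bs_i=\prod_{j\le i}c_j$ satisfy
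$$t_{i+1}<1024\,(1+t_i^2).$$
Up to a constant, no scaling law can do more than square the cumulative factor in one step.

In the experiment of Pang et al. (2024), SPI takes fewer iterations than value iteration. On our systems the order is reversed for the task of stabilization, by a factor that is unbounded in $b$.

**Proposition 12.** *For every $d\ge1$ and $b\ge2$, apply $2d$ steps of value iteration from $P=0$ to the system of Theorem 4. The greedy gain of the resulting matrix is stabilizing.*

**Proof.** In terms of the base system, this gain is the first decision in minimizing $\sum_{k=0}^{2d}b^{2k}\ell_k$. The part of this sum that is linear in $w_0,\dots,w_{2d}$ is the $k=0$ cross term of (8), with $s=b$. By Lemma 2(i), the quadratic part is at least $\frac12a^2\|J_bw_0\|^2$.

Minimizing first over $w_1,\dots,w_{2d}$ therefore gives a policy of the form (10) with $X\ge I/2$. On the system multiplied by $b$, its closed-loop spectral radius is at most $2\sqrt2\,\varepsilon b\sigma_b\le2\sqrt2\,\varepsilon<1$. ∎

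## 6. Conclusion

For exact SPI with nondecreasing admissible scales, a good scaling law removes the dependence on $b$ when there is one input. With two inputs this is impossible in general. For $n\ge3$ and $b\to\infty$, the worst-case number of scales has order $n\log\log b$, and the worst-case number of updates is within a factor $O(\log n)$ of it.

Three questions remain open: whether this logarithmic factor is necessary, what the exact leading constant of $S(n,b)$ is, and whether $N(2,b)$ is bounded.
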